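# The E-MS Algorithm: Convergence by Counting

Claude

*Autonomous unpublished manuscript*

We give a short proof of the global convergence theorem of Jiang, Nguyen and Rao (2015) for the E-MS algorithm with a generalized information criterion (GIC). The assumptions are theirs: finitely many models with compact parameter spaces, a continuous expected criterion, the E-M inequality, and a unique minimizer of the observed criterion, outside which the algorithm has no fixed point. One telescoping sum and one use of compactness bound the number of iterates outside any neighborhood of the minimizer. The proof uses no subsequences, no closedness of the algorithmic map, and no continuity of the observed criterion. We also derive the consistency theorem of the same authors, under their two further conditions on underfitting and overfitting models.

*Key Words.* consistency, convergence, E-M algorithm, forcing function, missing data, model selection

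## 1 Introduction

The E-MS algorithm of Jiang, Nguyen and Rao (2015; hereafter JNR) selects a model from incomplete data by updating the model, along with its parameters, within the E-M iteration (Dempster *et al.* 1977). The main theorem of JNR says that, under five conditions, E-MS with GIC converges from every starting point.

The standard approach to such results is that of Wu (1983), who applied the global convergence theorem of Zangwill (1969) to the E-M algorithm. It requires a continuous objective and a closed point-to-set map. Joseph (2024) adapted it to parameters with both discrete and continuous components. Razaviyayn *et al.* (2013, Theorem 1 and Corollary 1) gave a more direct subsequence argument for algorithms that minimize a jointly continuous upper bound of the objective.

For E-MS itself, the closest later work is Xu *et al.* (2021). They showed that limit points are fixed points even without the last two conditions of JNR. They also noted that the proof of JNR uses continuity of the observed criterion, which is not among the five conditions, and they added it to their own assumptions.

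An older idea in optimization is to bound from below the progress made in one step. It appears in the locally uniform descent condition of Polak (1968) and in the forcing functions of Meyer (1975). For E-M in exponential families, Kunstner *et al.* (2021) summed a bound of this kind to obtain a rate in Kullback–Leibler divergence. Our proof is an instance of this idea, and we claim no novelty for the general principle.

## 2 Outline of the contributions

Our observation is that E-MS supplies its own forcing function, namely the amount by which the MS-step lowers the expected criterion. We call this amount the *gain*. Under the conditions of JNR, the gains along any run have a finite sum, while outside a neighborhood of the minimizer the gain exceeds a positive constant. So only finitely many iterates lie outside that neighborhood.

This is the whole proof. It invokes no convergence theorem and adds no assumption, and it yields a bound on the number of such iterates. We treat the two theorems stated in the body of JNR, both of which concern GIC. The adaptive fence results in their supplement are not considered.

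Section 3 defines the algorithm, Section 4 states the theorems, and Section 5 proves them. Section 6 compares the proof with earlier arguments.

## 3 The E-MS algorithm

Let $\mathcal M$ be the class of candidate models, and let $\Theta_M$ be the parameter space of $M\in\mathcal M$. Write $\Psi$ for the set of pairs $\psi=(M,\theta)$ with $\theta\in\Theta_M$. We give $\Psi$ the topology of the disjoint union of the $\Theta_M$. Thus a sequence converges when its model is eventually constant and its parameter converges.

Denote the complete data by $Y$ and the observed data by $y_{\rm o}$. Let $Q$ and $Q_{\rm o}$ be the corresponding measures of lack-of-fit, and let $p(M)$ be the penalty. For $\psi=(M,\theta)$ and $\phi\in\Psi$, the expected and observed criteria are the real-valued functions

$$
F(\psi|\phi)=\mathrm E\{Q(\psi,Y)\,|\,y_{\rm o},\phi\}+p(M),\qquad g(\psi)=Q_{\rm o}(\psi,y_{\rm o})+p(M).
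$$

At the current point $\phi$, the E-step computes $F(\cdot|\phi)$ and the MS-step minimizes it. An *E-MS sequence* is therefore any sequence $\psi^{(t)}=(M^{(t)},\theta^{(t)})$, $t\ge0$, such that

$$
\psi^{(t+1)}\in a(\psi^{(t)}),\qquad\text{where}\quad a(\phi)=\mathop{\rm argmin}_{\psi\in\Psi}F(\psi|\phi).\tag{1}
$$

The starting point and the way ties are broken are arbitrary.

## 4 Convergence and consistency

Let $\Psi_0$ be the set of minimizers of $g$, and let $\Psi_1=\{\phi:\phi\in a(\phi)\}$ be the set of fixed points. The conditions are as follows.

*A1.* $\mathcal M$ is finite, and each $\Theta_M$ is compact.

*A2.* If $\tilde\psi\to\psi$ and $\tilde\phi\to\phi$, then $F(\tilde\psi|\tilde\phi)-F(\psi|\tilde\phi)\to0$ and $F(\psi|\tilde\phi)-F(\psi|\phi)\to0$.

*A3.* $F(\phi|\phi)-g(\phi)\le F(\psi|\phi)-g(\psi)$ for all $\phi,\psi\in\Psi$.

*A4.* $\Psi_1\subseteq\Psi_0$.

*A5.* $\Psi_0$ consists of one point, $\psi^*=(M^*,\theta^*)$.

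These are exactly the conditions of JNR, since the penalties cancel in *A2* and *A3*. By *A1*, $\Psi$ is compact. Adding the two limits in *A2* shows that $F$ is jointly continuous. In particular, the minimum in (1) is attained.

**Theorem 1.** Suppose that *A1–A5* hold. Then every E-MS sequence converges to $\psi^*$; that is, $M^{(t)}=M^*$ for all large $t$, and $\theta^{(t)}\to\theta^*$. Moreover, for each open set $U\ni\psi^*$ there is a $\delta>0$ such that every E-MS sequence satisfies

$$
\#\{t\ge0:\psi^{(t)}\notin U\}\le\frac{g(\psi^{(0)})-g(\psi^*)}{\delta}.\tag{2}
$$

**Note.** The first assertion is Theorem 1 of JNR. With $U=\{M^*\}\times\Theta_{M^*}$, inequality (2) bounds the number of iterations spent in models other than $M^*$.

For consistency, the observed data $Y_{\rm o}$ are random and the sample size tends to infinity, with $\mathcal M$ fixed. Suppose that $\mathcal M$ contains a true model. Let $M_{\rm opt}$ be a true model of least dimension, with true parameter $\theta_{\rm opt}\in\Theta_{M_{\rm opt}}$. The other models are divided into an underfitting class $\mathcal M_{\rm u}$ and an overfitting class $\mathcal M_{\rm o}$. Put

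$$
Q_{\rm o}(M,Y_{\rm o})=\inf_{\theta\in\Theta_M}Q_{\rm o}(M,\theta,Y_{\rm o}),\qquad d_M=Q_{\rm o}(M,Y_{\rm o})-Q_{\rm o}(M_{\rm opt},\theta_{\rm opt},Y_{\rm o}).
$$

JNR impose two more conditions, in which w.p.$\to1$ abbreviates "with probability tending to one".

*A6.* For each $M\in\mathcal M_{\rm u}$, $d_M>0$ w.p.$\to1$, and $\{p(M)-p(M_{\rm opt})\}/d_M=o_{\rm P}(1)$.

*A7.* For each $M\in\mathcal M_{\rm o}$, $p(M)-p(M_{\rm opt})>Q_{\rm o}(M_{\rm opt},Y_{\rm o})-Q_{\rm o}(M,Y_{\rm o})$ w.p.$\to1$.

**Theorem 2.** Suppose that *A1–A5* hold, at least w.p.$\to1$, and that *A6* and *A7* hold. Then, w.p.$\to1$, every E-MS sequence has limiting model $M_{\rm opt}$.

## 5 Proofs

### 5.1 Proof of Theorem 1

Define the gain at $\phi$ by

$$
\Delta(\phi)=\sup_{\psi\in\Psi}\{F(\phi|\phi)-F(\psi|\phi)\}\ \ge\ 0 .
$$

*The gains have a finite sum.* By (1) and then *A3*,

$$
\Delta(\psi^{(t)})=F(\psi^{(t)}|\psi^{(t)})-F(\psi^{(t+1)}|\psi^{(t)})\le g(\psi^{(t)})-g(\psi^{(t+1)}).
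$$

The right side telescopes and $g\ge g(\psi^*)$, so

$$
\sum_{t\ge0}\Delta(\psi^{(t)})\le g(\psi^{(0)})-g(\psi^*).\tag{3}
$$

*The gain exceeds a positive constant outside $U$.* If $\Delta(\phi)=0$, then $\phi\in\Psi_1$, so $\phi=\psi^*$ by *A4* and *A5*. The compact set $\Psi\setminus U$ is therefore covered by the sets

$$
\{\Delta>\delta\}=\bigcup_{\psi\in\Psi}\{\phi:F(\phi|\phi)-F(\psi|\phi)>\delta\},\qquad\delta>0.\tag{4}
$$

These sets are nested, and they are open because $F$ is continuous. Hence one of them contains $\Psi\setminus U$.

For that $\delta$, each iterate outside $U$ contributes more than $\delta$ to the sum in (3), which proves (2). Every neighborhood of $\psi^*$ thus contains $\psi^{(t)}$ for all but finitely many $t$, which means that $\psi^{(t)}\to\psi^*$. ∎

### 5.2 Proof of Theorem 2

Let $G(M)=\inf_\theta g(M,\theta)=Q_{\rm o}(M,Y_{\rm o})+p(M)$. Whenever *A1–A5* hold, Theorem 1 shows that the limiting model is $M^*$, which minimizes $G$. Since $\mathcal M$ is finite, it suffices to show that $G(M)>G(M_{\rm opt})$ w.p.$\to1$ for each $M\ne M_{\rm opt}$.

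For $M\in\mathcal M_{\rm o}$, this is *A7*. For $M\in\mathcal M_{\rm u}$, we use $G(M_{\rm opt})\le g(M_{\rm opt},\theta_{\rm opt})$ and *A6* to get, w.p.$\to1$,

$$
G(M)-G(M_{\rm opt})\ \ge\ d_M+p(M)-p(M_{\rm opt})\ \ge\ d_M/2\ >\ 0.\qquad∎
$$

## 6 Discussion

We compare Section 5.1 with the two established routes to a result like Theorem 1. To our knowledge the original proof follows the first. We have not examined the supplement of JNR or the appendix of Xu *et al.* (2021), so the comparison is between methods.

On the Zangwill–Wu route, one verifies that $g$ is continuous, that the map $a$ is closed, and that descent is strict away from the solution. One then invokes the global convergence theorem. Its own proof extracts a convergent subsequence of the iterates, and then a further subsequence along which their successors converge.

The shortest alternative we know is to adapt Razaviyayn *et al.* (2013). One forms the upper bound

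$$
u(\psi,\phi)=F(\psi|\phi)-F(\phi|\phi)+g(\phi)
$$

and proves that it is continuous, which again requires continuity of $g$. One then uses monotonicity to compare consecutive terms of a convergent subsequence and passes to the limit. A final compactness argument leads from limit points to convergence.

Both routes therefore need a preliminary step showing that $g$ is continuous. That step can be supplied, because *A3* used in both directions gives

$$
F(\phi|\phi)-F(\psi|\phi)\le g(\phi)-g(\psi)\le F(\phi|\psi)-F(\psi|\psi),\tag{5}
$$

and both bounds tend to zero as $\psi\to\phi$ by *A2*. So the continuity assumption added by Xu *et al.* (2021) is redundant. The counting proof skips this step altogether, because it never takes a limit of $g$ or of the updates.

In fact, given an E-MS sequence, the proof uses *A2* only to see that the sets in (4) are open. The following weaker condition is enough for that.

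*A2′.* For each $\psi$, the function $\phi\mapsto F(\phi|\phi)-F(\psi|\phi)$ is lower semicontinuous.

An artificial example shows that the omitted properties are not being used implicitly.

**Example 1.** Take a single model with $\Psi=[0,1]$, $p=0$ and $g(\psi)=\psi+1_{(\psi>1/2)}$. Let $b(\phi)=\phi/4$ for $\phi<1$, and $b(1)=1/2$. Suppose that, under $\phi$, the missing observation $Z$ equals $b(\phi)$ with probability one. With $Q(\psi,Y)=g(\psi)+2(Z-\psi)_+$, we have

$$
F(\psi|\phi)=g(\psi)+2\{b(\phi)-\psi\}_+ .
$$

Since $b(\phi)\le\phi$, we get $F(\phi|\phi)=g(\phi)$, and *A3* follows. The function $F(\cdot|\phi)$ strictly decreases on $[0,b(\phi)]$ and strictly increases on $[b(\phi),1]$. Hence $a(\phi)=\{b(\phi)\}$ and $\Psi_0=\Psi_1=\{0\}$. Condition *A2′* holds because $g$ is lower semicontinuous and $b$ is upper semicontinuous.

The counting proof therefore applies. Yet $g$ and $u=F$ are discontinuous, and $a$ is not closed at the non-solution point $1$. The hypotheses checked on each of the two routes above fail.

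Finally, *A4* and *A5* are strong conditions, and the count remains informative under *A1–A3* alone. Fixing $\psi$ in the left inequality of (5) shows that $g$ is bounded below on $\Psi$. Section 5.1 then gives (2) for every open $U\supseteq\Psi_1$, with $\inf g$ in place of $g(\psi^*)$. Since $\Psi_1=\{\Delta=0\}$ is closed, all limit points lie in $\Psi_1$. This recovers Corollary 2 of Xu *et al.* (2021).
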